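# What Cannot Be Asked: The Price of Unsupported Actions in Query-Based Collaborative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In query-based collaborative reinforcement learning (Zhang et al., 2026), a learner picks state-time pairs and a fixed collaborator picks the actions. Actions that the collaborator never plays put a floor, the *certification limit*, under the error any learner can guarantee. We determine how many queries are needed to approach this floor when offline data are absent. Consider $S$ states, horizon $H$, and a collaborator that omits $u$ state-time-action triples and plays all others with probability at least $p$. Suppose the target accuracy $\epsilon\le cH$ exceeds the floor by $\gamma\le c\epsilon$. For $2\le u\le S$, under mild size conditions, certifying an $\epsilon$-optimal policy takes

$$\widetilde\Theta\Big(\frac{H^3S}{p\gamma^2}\,(H+u+S\epsilon)\Big)$$

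queries in the worst case. The cost is linear in $S$ for a full-support collaborator, and two omitted triples make it quadratic. A single triple does so when $\gamma$ is small. The information-theoretic benchmark of Zhang et al. is $O(H^3S/(p\gamma^2))$ on all these instances, so it does not detect the effect.

## 1 Introduction

A simulator driven by a physician model or a dispatch rule shows only the actions that the model selects. Zhang et al. (2026) formalize this restriction and give an instance-dependent lower bound and an adaptive algorithm. For a full-support collaborator, their characteristic times grow at most linearly in the number of states.

They also ask for a learner that reaches the target accuracy whenever the available information permits. To reach accuracy $\epsilon$, however, their algorithm requires each unsupported action to appear on the order of $\operatorname{poly}(H,S,A)/\epsilon$ times offline. If its first coverage check fails, it returns an arbitrary policy. Their Remark A.1 treats this requirement as auxiliary, which suggests the following question:

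*Without offline coverage of the unsupported actions, can a learner reach every attainable accuracy at the query cost predicted by the full-support theory?*

It cannot. A few unsupported actions change what must be learned about the *supported* ones. Let one unsupported action decide where the episode goes, and let another decide whether a risky option pays. A Markov policy that hedges against both must act as a hypothesis test between two supported transition laws. Its best worst-case regret then depends on their total variation distance, which is about $S$ times more expensive to estimate than an expectation.

**Contributions.**

- **A quadratic lower bound from one or two omissions.** With two unsupported triples, finding an $\epsilon$-optimal policy takes $\widetilde\Omega(H^3S^2\epsilon/(p\gamma^2))$ queries, even if the output may be a randomized Markov policy. For deterministic outputs and small $\gamma$, one triple suffices.
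- **A linear price per omission.** With $u\le S$ unsupported triples, certification takes $\widetilde\Omega(H^3Su/(p\gamma^2))$ queries. This holds even when the certification limit is zero.
- **A matching upper bound.** Uniform querying followed by empirical minimax regret attains the combined lower bound up to logarithmic factors in all six parameters.

## 2 Related Work

**Worst-case sample complexity in tabular RL.** With a generative model, the optimal sample complexity is linear in $S$ (Azar et al., 2013). Agarwal et al. (2020) and Li et al. (2024) show that model-based planning needs no $S^2$ burn-in term. The finite-horizon result of Li et al. gives $\widetilde O(H^4S/(p\epsilon^2))$ queries for a full-support collaborator. Our lower bound shows that an $S^2/\epsilon$ term becomes unavoidable with two omissions. We borrow the waiting state and decision tree of Domingues et al. (2021).

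**Reward-free exploration.** The closest earlier quadratic lower bound is that of Jin et al. (2020), whose learner must produce a good policy for every reward function. Our learner produces one policy, and in Theorem 6.1 only one or two triples are unknown.

**Robustness and partial coverage.** Maximizing worst-case *value* in the rectangular robust MDPs of Shi et al. (2023) takes a number of samples linear in $S$. Minimax *regret* has been studied as a computational problem for a known uncertainty set (Xu and Mannor, 2009; Lutz et al., 2026; Engelen et al., 2026). Wang et al. (2026) study partially covered hybrid identification near the certification boundary as $\delta\to0$. We study the dependence on problem size at fixed confidence.

**Tolerant distribution testing.** The near-linear cost of estimating total variation is due to Valiant and Valiant (2011), with sharper forms in Jiao et al. (2018) and Canonne et al. (2022). Lemmas C.1 and C.2 are self-contained versions of this known phenomenon. They use the moment-matching method of Wu and Yang (2016) and interpolation nodes suggested by Špalek (2008). Our contribution is the MDP constructions and the resulting tight rate.

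## 3 Setup

**Tabular MDPs.** An MDP $M$ has $S\ge2$ states, $A\ge2$ actions, horizon $H$, a known initial distribution $\rho$, stage-dependent transitions, and rewards in $[0,1]$. A *row* is a triple $x=(h,s,a)$, with mean reward $r_x$ and transition law $P_x$. Let $\Pi_d$ be the deterministic Markov policies, and let $\Delta_M(\pi)=V_1^\star-V_1^\pi$ be the regret from $\rho$.

**Preliminaries for analysis.** The gap of row $x=(h,s,a)$ is $g_x=V_h^\star(s)-Q_h^\star(s,a)\ge0$. Writing $x_h$ for the row visited at stage $h$, we have $\Delta_M(\pi)=\mathbb E^\pi\sum_h g_{x_h}$. The symbols $c,C$ denote small and large positive universal constants, which may change between occurrences.

**Collaborator queries.** A query at $(h,s)$ draws $a\sim\pi_h^c(\cdot\mid s)$ and returns $a$ with a reward and next state from that row. The collaborator $\pi^c$ is known. Let $\mathcal U$ be the set of rows to which it gives probability zero. Every other row has probability at least $p$, where $0<p\le1/A$. There are no offline data until Corollary 6.6.

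**Desiderata.** A *completion* of $M$ is an MDP that agrees with $M$ outside $\mathcal U$. Queries have the same law under all completions. Define

$$\operatorname{Reg}_M(\pi)=\sup_{M'\text{ a completion of }M}\Delta_{M'}(\pi),\qquad \epsilon^\star(M)=\min_{\pi\in\Pi_d}\operatorname{Reg}_M(\pi).$$

Fix $0<\gamma\le\epsilon\le H$, and call $M$ *attainable* if $\epsilon^\star(M)\le\epsilon-\gamma$. A learner queries adaptively and then returns a policy in $\Pi_d$ or declines.

- It is **PAC** if, on every attainable $M$, it returns an $\epsilon$-optimal policy with probability at least $1-\delta$.
- It is **certifying** if, in addition, on every $M$ it returns a policy that is not $\epsilon$-optimal with probability at most $\delta$.

Its *cost* is the supremum, over attainable $M$, of its expected number of queries. Let $\mathsf N^{\rm pac}\le\mathsf N^{\rm cert}$ be the optimal costs of the two kinds of learner, for the worst $(\rho,\pi^c)$ with $|\mathcal U|\le u$.

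## 4 A Key Quantity: The Exact Certification Limit

Let $\mathrm{KL}_x$ be the divergence between the observation laws of two MDPs at row $x$. Without offline data, the benchmark in Theorem 4.1 of Zhang et al. (2026) is

$$T^\star_{\epsilon,0}(M)=\min_{\pi:\,\Delta_M(\pi)\le\epsilon}\ \inf_{\lambda}\Big[\inf_{\widetilde M:\,\Delta_{\widetilde M}(\pi)>\epsilon}\ \sum_{x=(h,s,a)\notin\mathcal U}\lambda_{hs}\,\pi_h^c(a\mid s)\,\mathrm{KL}_x(M,\widetilde M)\Big]^{-1},$$

where $\lambda$ ranges over distributions on state-time pairs. It lower-bounds the number of queries per unit of $\log(1/\delta)$ as $\delta\to0$.

**Proposition 4.1 (The benchmark is linear in $S$ above the limit).** *If $\epsilon<\epsilon^\star(M)$, then $T^\star_{\epsilon,0}(M)=\infty$. If $M$ is attainable, then, for every $\mathcal U$,*

$$T^\star_{\epsilon,0}(M)\le\frac{2H^3S}{p\gamma^2}.$$

Thus $\epsilon^\star$ is exactly the threshold at which the benchmark becomes finite. Above it, the bound has the same form as the full-support bound in their Theorem 6.4.

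## 5 Algorithm Overview

Set

$$\bar u=\min\{u,HS\},\qquad \iota=\log\frac{100H^2S^2A}{\gamma\delta},\qquad N=\Big\lceil\frac{C\iota H^2(H+\bar u+S\epsilon)}{\gamma^2}\Big\rceil.$$

**Querying.** Query each state-time pair $\lceil2N/p\rceil$ times, and decline if some supported row has fewer than $N$ observations. Otherwise, form the empirical model $\widehat M$ from the first $N$ observations of each supported row.

**Stopping rule and output.** Let $\widehat\pi$ minimize $\operatorname{Reg}_{\widehat M}$ over $\Pi_d$. Return it if $\operatorname{Reg}_{\widehat M}(\widehat\pi)\le\epsilon-\gamma/2$, and decline otherwise. We make no claim about running time.

## 6 Theoretical Guarantees

All lower bounds assume

$$\delta\le\tfrac1{10},\qquad S\ge C\log^5(HS),\qquad H\ge C\log S,\qquad \epsilon\le cH.$$

**The cost of finding a policy.**

**Theorem 6.1 (One or two unsupported rows).** *Suppose that either*

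*(a) $u\ge2$ and $\gamma\le c\epsilon$, or*

*(b) $u\ge1$ and $\gamma\le c\epsilon/(HS)$.*

*Then*

$$\mathsf N^{\rm pac}\ge\frac{c}{\log^5(HS)}\cdot\frac{H^3S^2\epsilon}{p\gamma^2}.$$

*In case (a), this remains true if the learner may return a randomized Markov policy.*

**The cost of certifying a policy.**

**Theorem 6.2 (Many unsupported rows).** *If $C\log^5(HS)\le u\le S$, then for every $0<\gamma\le\epsilon$,*

$$\mathsf N^{\rm cert}\ge\frac{c}{\log^3(HS)}\cdot\frac{H^3Su}{p\gamma^2}.$$

Taking $\gamma=\epsilon$ and $u=S$ gives $\widetilde\Omega(H^3S^2/(p\epsilon^2))$ queries on instances where a single policy is optimal in every completion.

The remaining term is the usual generative-model lower bound, adapted to a nonzero limit.

**Proposition 6.3 (Baseline).** *If $u\ge1$, then $\mathsf N^{\rm pac}\ge cH^4S/(p\gamma^2)$.*

**Matching query complexity.**

**Theorem 6.4 (Upper bound).** *For all parameters, the learner of Section 5 is certifying and makes at most*

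$$C\iota\,\frac{H^3S}{p\gamma^2}\,(H+\bar u+S\epsilon)$$

*queries. With probability at least $1-\delta$, any policy it returns is $\epsilon$-optimal in all completions simultaneously.*

**Corollary 6.5 (Tight rate).** *If $u\le S$ and (a) or (b) holds, then*

$$\mathsf N^{\rm cert}=\widetilde\Theta\Big(\frac{H^3S}{p\gamma^2}\,(H+u+S\epsilon)\Big).$$

*The same formula holds for $\mathsf N^{\rm pac}$ if also $u\le H+S\epsilon$.*

To obtain the corollary, take the largest of the three lower bounds. When $u<C\log^5(HS)$, Proposition 6.3 absorbs the middle term.

For $\gamma=c\epsilon$, the last term is $H^3S^2/(p\epsilon)$. When also $\epsilon=cH$, the cost rises from $\widetilde O(H^2S/p)$ under full support to $\widetilde\Theta(H^2S^2/p)$ with two omissions. By Theorem 6.4, no number of further omissions raises this order.

**Offline data.** In all our constructions, trajectories of the policy that always plays action 0 have a fixed law. The lower bounds therefore survive any number of such trajectories. The two-row bound also survives a limited number from an arbitrary behavior policy.

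**Corollary 6.6 (Arbitrary behavior policy).** *Assume (a). Give the learner*

$$n_0\le\frac{\log(1/(10\delta))}{\log(2\epsilon/\gamma)}$$

*trajectories from any fixed behavior policy. Suppose that, on every attainable MDP, it returns an $\epsilon$-optimal policy within $B$ queries with probability at least $1-\delta$. Then $B$ satisfies the lower bound of Theorem 6.1.*

For $\gamma=c\epsilon$, this permits $n_0\asymp\log(1/\delta)$, the offline scaling used by Zhang et al.

## 7 Summary

Unsupported actions impose an accuracy floor and also make that floor expensive to approach. The worst-case cost exceeds the bound of Proposition 4.1 by a factor of $H+u+S\epsilon$, up to logarithms. Hence no algorithm can drop the offline coverage requirement of Zhang et al., reach every attainable accuracy, and keep a query complexity linear in $S$.

Our characterization is minimax rather than instance-wise, and several cases remain open. For $u>S$ and small $\epsilon$, the bounds can differ by a factor $H$. We do not know whether the term $u$ is needed by learners that do not certify. Theorem 6.1 does not cover history-dependent outputs or $\gamma$ close to $\epsilon$.

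## A Hard Instances and Auxiliary Definitions

### A.1 Common components

Actions are $0,\dots,A-1$, and each action $a\ge2$ copies action 0. Put

$$D=\lfloor H/2\rfloor,\qquad h^*=H-D+1,\qquad K=\lceil10\log(HS)\rceil.$$

There are absorbing states $\mathsf g$ and $\mathsf b$. State $\mathsf g$ pays 1 at each of the last $D$ stages, and all other supported rows pay 0. Any state-time pair not described below moves to $\mathsf b$.

- A **lane** is a state that persists until stage $h^*$. There, action 0 moves to $\mathsf b$ and action 1 is unsupported. In any completion, action 1 is optimal and has value $Dz$ for some $z\in[0,1]$ that does not depend on the policy. All values of $z$ occur, independently across lanes.
- A **choice state with safe value $v$** has a *safe* action 0 and a *risky* action 1. The safe action moves to $\mathsf g$ with probability $v$ and to $\mathsf b$ otherwise. The risky action moves to a lane. Their gaps are $D(z-v)_+$ and $D(v-z)_+$.
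- The **tree** is a deterministic binary decision tree with $W=2^k$ leaves, where $W$ is the largest power of two not exceeding $S/4$.

At leaves, and at the chain states of Section B.4, the collaborator plays action 1 with probability $p$ and splits the rest evenly. Elsewhere it is uniform on the supported actions. Each construction uses at most $3S/4+O(1)\le S$ states.

### A.2 Hidden rows

The supported rows will be fixed except for a set $\mathcal X$ of at most $HS$ *hidden rows*, each being action 1 at a leaf. With a fixed probability $\theta_x\le\bar\theta$, hidden row $x$ *emits*: it moves to the $j$th of $d$ designated states, where $j\sim\nu_x$. Otherwise it moves to a fixed state. Let $U$ be uniform on $[d]$.

**Lemma A.1 (Hidden rows).** *Let $d$ be even with $CK^5\le d\le S$, and let $0<\omega\le c$. There are a number $t$ with $\omega\le t\le\min\{C\omega,1/8\}$ and two priors, of types 0 and 1, with the following properties. Given $y\in\{0,1\}^{\mathcal X}$, draw the $\nu_x$ independently from the priors of types $y_x$.*

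1. *With probability at least $0.99$, the MDP is* typical*, meaning that:*
   - *each type-0 row has $\operatorname{TV}(\nu_x,U)\le t-\omega$;*
   - *each type-1 row has $\operatorname{TV}(\nu_x,U)\le t+\omega/24$, and $\nu_x(\Sigma_x)\le\frac12-t$ for some set $\Sigma_x$ of size $d/2$.*
2. *For a learner making at most $B$ queries, the runs for all $y$ can be generated from one random seed. On a set of seeds of probability at least $0.98$, the output is computed from $y$ by a deterministic decision tree of depth at most $CK^3\omega^2p\bar\theta B/d$.*

The proof is in Appendix C. To apply the lemma to a learner of cost $\mathsf N$, we *truncate* it, forcing it to decline rather than exceed $B=100\mathsf N$ queries. On an attainable MDP, this changes the output with probability at most $0.01$.

## B Proofs of Main Results

### B.1 Proof of Proposition 4.1

If $\epsilon<\epsilon^\star(M)$, every policy has regret above $\epsilon$ in some completion. The sum in the definition of $T^\star_{\epsilon,0}$ vanishes at that completion.

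Now suppose $\operatorname{Reg}_M(\pi)\le\epsilon-\gamma$ and $\Delta_{\widetilde M}(\pi)>\epsilon$. Let $M'$ be the completion of $M$ that takes its unsupported rows from $\widetilde M$. Pinsker's inequality and the chain rule for trajectories give

$$\gamma<\Delta_{\widetilde M}(\pi)-\Delta_{M'}(\pi)\le2\max_{\pi'}\big|V_1^{\pi'}(\widetilde M)-V_1^{\pi'}(M')\big|\le H\Big(2\sum_{x\notin\mathcal U}\mathrm{KL}_x(M,\widetilde M)\Big)^{1/2}.$$

Taking $\lambda$ uniform proves the bound. ∎

### B.2 Proof of Theorem 6.1

**Parameters.** Put $d=W$ and $\omega=48\gamma/\epsilon$, and take $t$ from Lemma A.1. In the two cases, define

$$\text{(a)}\quad v=\tfrac12,\quad \beta=\tfrac14+\tfrac t2+\tfrac\omega{48};\qquad\qquad\text{(b)}\quad v=\tfrac12-t,\quad \beta=v(1-v)+\tfrac\omega{48}.$$

Let $\theta=(\epsilon-\gamma)/(D\beta)$. Since $1/5\le\beta\le1/3$ and $\gamma\le\epsilon/3$,

$$2\epsilon\le D\theta\le5\epsilon,\qquad \frac{\gamma}{D\theta}\le\frac\omega{96},\qquad\theta\le\frac14.\tag{1}$$

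**The instances.** There is one lane. A state $s_1$ at stage 2 moves to the root of the tree with probability $1/2$. There follow

$$L=\Big\lfloor\frac{h^*-4}{k+1}\Big\rfloor\ge\frac{cH}{K}$$

phases of $k+1$ stages each. In phase $\ell$, the policy descends to a leaf. Each action at the leaf emits with probability

$$\theta_\ell=\frac{\theta/L}{1/2-(\ell-1)\theta/L}\le\frac{4\theta}{L}$$

to one of $d$ choice states with safe value $v$. Action 1 is a hidden row, and action 0 emits uniformly. If there is no emission, the process returns to the tree's root, or moves to $\mathsf b$ after the last phase. Starting from $s_1$, each phase therefore emits with probability exactly $\theta/L$ under every policy.

Independently in each phase, one uniformly random leaf, the *needle*, has type 1. All other leaves have type 0.

In case (b), the initial state moves to $s_1$. In case (a), we add three features.

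- At the initial state, action 0 moves to $\mathsf b$ and action 1 is unsupported.
- A second state $s_2$ at stage 2 moves with probability $1/2$ to a path without decisions. This path emits *uniformly* to the same choice states, at the same stages and with the same probabilities $\theta_\ell$.
- State $s_1$ moves with probability $4\theta t$ to a choice state $e_1$ with safe value $3/4$. State $s_2$ moves with probabilities $2\theta t$ and $\frac23\theta t$ to choice states $e_2$ and $e_3$, both with safe value $1/4$.

All remaining probability from $s_1$ and $s_2$ goes to $\mathsf b$.

In any completion, the $d$ choice states have a common optimal value. Hence all actions in the tree and at its leaves have zero gap. Both unsupported actions also have zero gap.

For a policy, let $f_1$ be the probability of playing safe after an emission from the tree, averaged over phases. Let $f_2$ be the same average when emissions are uniform. Let $\phi$ be the probability of descending to the needle, also averaged over phases. Because the policy is Markov, it applies the same rule at a choice state however that state was reached. On a typical instance, therefore,

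$$|f_2-f_1|\le\phi\big(t+\tfrac\omega{24}\big)+(1-\phi)(t-\omega).\tag{2}$$

**Typical instances are attainable.** Let $\pi^\circ$ play the unsupported actions, use the needle's hidden row $x$ in each phase, and play safe exactly on $\Sigma_x$. It has

$$f_2=\tfrac12,\qquad\tfrac12-t-\tfrac\omega{24}\le f_1\le\tfrac12-t.$$

In case (a), let it play safe at $e_1,e_3$ and risky at $e_2$. Its regret from either entry state is convex in the lane parameter $z$. The endpoint values, divided by $D\theta$, are:

| | $z=1$ | $z=0$ |
|---|---|---|
| from $s_1$ | $t+f_1/2$ | $(1-f_1)/2$ |
| from $s_2$ | $t/2+1/4$ | $t/2+1/4$ |

All four are at most $\beta$. From any other state at stage 2, the regret is zero. Hence $\operatorname{Reg}_M(\pi^\circ)\le D\theta\beta=\epsilon-\gamma$.

In case (b), any policy has regrets at least $D\theta f_1(1-v)$ at $z=1$ and $D\theta(1-f_1)v$ at $z=0$. Equality holds if it plays action 1 in the lane. The larger of these two numbers is

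$$D\theta\big[v(1-v)+\max\{(f_1-v)(1-v),\,(v-f_1)v\}\big].\tag{3}$$

For $\pi^\circ$, this is at most $D\theta\beta$. Convexity in $z$ again gives attainability.

**A successful policy finds most needles.** In case (a), consider four *test completions*. The initial unsupported row pays 0 and moves to $s_i$, for $i\in\{1,2\}$, and $z\in\{0,1\}$. In each, the regret of any policy is at least its regret from $s_i$, because all values are nonnegative.

Suppose a policy, possibly randomized, is $\epsilon$-optimal in all four. Average its regrets from $s_1$ with weights $(3/4,1/4)$ on $z=(1,0)$. Average those from $s_2$ with weights $(1/4,3/4)$. Under these weights, each $e_i$ has average gap $3D/16$ whichever action is played. Thus

$$\epsilon\ge D\theta\Big[\frac{3t}4+\frac18+\frac{f_1}4\Big],\qquad \epsilon\ge D\theta\Big[\frac t2+\frac38-\frac{f_2}4\Big].$$

Add these inequalities, substitute $\epsilon=D\theta\beta+\gamma$, and use (1). This gives

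$$f_2-f_1\ge t-\omega/4.\tag{4}$$

In case (b), the test completions are $z=0$ and $z=1$. Suppose a deterministic policy is $\epsilon$-optimal in both. By (1) and (3), the maximum in (3) is at most $\omega/32$. Since $v\ge3/8$, we get $|f_1-v|\le\omega/12$. Together with (2), this yields

$$|f_2-\tfrac12|\le3t<\frac1{Ld},$$

where the last inequality uses $\gamma\le c\epsilon/(HS)$. Both $f_2$ and $1/2$ are multiples of $1/(Ld)$, so $f_2=1/2$. Hence (4) holds in this case too.

In both cases, (2) and (4) imply $\phi\ge18/25$.

The learner's output has the same law in all test completions. A union bound shows that a truncated PAC learner achieves $\phi\ge18/25$ with probability at least

$$0.99\,(1-4\delta-0.01)>0.58.\tag{5}$$

We set $\phi=0$ when it declines.

**Finding the needles is expensive.** Consider a decision tree of depth at most $LW/128$ that reads the types. On any input, at most $L/8$ phases receive more than $W/16$ reads.

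Fix one phase and the needles in all other phases. Follow the computation in which every read in this phase is answered 0. The needle is among the first $W/16$ leaves read in this phase with probability at most $1/16$. If it is not, and the actual run makes at most $W/16$ reads in the phase, then the actual run follows this computation. Its output is then a fixed policy, which descends to a uniformly random needle with probability $1/W$.

It follows that

$$\mathbb E\phi\le\tfrac18+\tfrac1{16}+\tfrac1W\le\tfrac14.$$

If the depth in Lemma A.1 were at most $LW/128$, Markov's inequality would give

$$\Pr(\phi\ge18/25)\le0.02+25/72<0.37,$$

contradicting (5). The depth therefore exceeds $LW/128$. With $\bar\theta=4\theta/L$ and (1), we obtain

$$\mathsf N\ge\frac{cL^2Wd}{K^3\omega^2p\theta}\ge\frac{cH^3S^2\epsilon}{K^5p\gamma^2}.\qquad∎$$

### B.3 Proof of Theorem 6.2

**The instances.** Let $d$ be the largest even integer not exceeding $\min\{u-1,S/4\}$, so $d\ge cu$. Use lanes $0,\dots,d$ with parameters $z_0,\dots,z_d$. Put $\omega=4\gamma/D$, take $t$ from Lemma A.1, and let

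$$v_0=\frac14+\frac{t-\omega}2-\frac{\epsilon-\gamma}D\in\Big[\frac18,\frac5{16}\Big].$$

The initial state has two options, with all remaining probability going to $\mathsf b$.

- Action 0 moves to a uniform lane in $[d]$ with probability $1/2$, and to $\mathsf g$ with probability $v_0$.
- Action 1 moves to a waiting state with probability $1/2$, and to lane 0 with probability $1/4$.

From the waiting state, the policy chooses a stage in $\{3,\dots,h^*-k-1\}$ at which to be at the tree's root. At a leaf, both actions emit with probability 1 to the lanes in $[d]$. Action 0 emits uniformly, and action 1 is hidden. There are $n\ge cHS$ hidden rows.

Write $z=(z_1,\dots,z_d)$. The optimal values of the two initial actions are

$$D\Big[v_0+\tfrac12\langle U,z\rangle\Big],\qquad D\Big[\tfrac{z_0}4+\tfrac12\max\big\{\langle U,z\rangle,\ \max_x\langle\nu_x,z\rangle\big\}\Big].\tag{6}$$

**All types are 0.** On a typical instance, the second value in (6) exceeds the first by at most

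$$D\big[\tfrac14-v_0+\tfrac{t-\omega}2\big]=\epsilon-\gamma.$$

The instance is therefore attainable. In the completion where every $z_j$ is zero, starting with action 1 has regret $Dv_0>\epsilon$. So the truncated learner returns a policy starting with action 0 with probability at least $0.99\cdot0.89>0.88$.

**One uniformly random row has type 1.** Call this row $x$. On a typical instance, take $z_0=1$ and $z_j=\mathbf 1\{j\notin\Sigma_x\}$. By (6), starting with action 0 has regret at least

$$\epsilon-\gamma+D\omega/2>\epsilon.$$

A certifying learner, truncated or not, returns such a policy with probability at most $0.1+0.01$.

A decision tree of depth at most $n/2$ has the same output on the zero vector and a random unit vector with probability at least $1/2$. Such a depth in Lemma A.1 would force $0.11\ge(0.88-0.02)/2$, which is false. Taking $\bar\theta=1$ gives

$$\mathsf N\ge\frac{cnd}{K^3\omega^2p}\ge\frac{cH^3Su}{K^3p\gamma^2}.\qquad∎$$

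### B.4 Proof of Proposition 6.3

Use one lane. The initial distribution puts mass $2(\epsilon-\gamma)/D$ on a choice state with safe value $1/2$, mass $1/(2W)$ on each of $W$ *chain states*, and the rest on $\mathsf b$.

At stages $h<h^*$, chain state $i$ stays put with probability $1-1/H$ and otherwise exits to $\mathsf g$ or $\mathsf b$. Given an exit, the probability of $\mathsf g$ is $1/2$ under action 0 and $1/2+\sigma_{hi}\omega$ under action 1. Here $\omega=400\gamma/H$, and the $n=W\lceil H/2\rceil$ signs $\sigma_{hi}$ are independent and uniform.

Each action at the choice state contributes worst-case regret exactly $\epsilon-\gamma$, attained at $z=0$ or $z=1$. Hence every instance is attainable.

Each chain pair $(h,i)$ is visited with probability at least $1/(4W)$, and its wrong action has gap at least $0.4\omega$. A fraction $\phi$ of wrong actions thus adds regret at least $20\phi\gamma$. A PAC learner must have $\phi\le1/20$ with probability at least $1-2\delta$. Counting a decline as $\phi=1$, we get $\mathbb E\phi\le1/4$.

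Flipping $\sigma_{hi}$ changes only queries at $(h,i)$, each by divergence at most $Cp\omega^2/H$. The chain rule, Pinsker's inequality, and Jensen's inequality over the $n$ pairs give the Assouad bound

$$\mathbb E\phi\ge\frac12-C\sqrt{\frac{p\omega^2\mathsf N}{Hn}}.$$

Therefore $\mathsf N\ge cHn/(p\omega^2)\ge cH^4S/(p\gamma^2)$. ∎

### B.5 Proof of Theorem 6.4

Attach an infinite i.i.d. sample to each supported row. By Chernoff's bound, the probability that some row reveals fewer than $N$ observations is at most $HSAe^{-N/4}\le\delta/3$.

**The transition event.** The binomial Chernoff bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ show that, with probability at least $1-\delta/3$,

$$\sum_{s'}\Big(\sqrt{\widehat P_x(s')}-\sqrt{P_x(s')}\Big)^2\le\frac{S\iota}N\qquad\text{for all }x\notin\mathcal U.\tag{7}$$

Put $\eta=HS\iota/N$. Our choice of $N$ ensures

$$\eta\le\frac1{18},\qquad 2\sqrt{H\eta}\le\frac{\gamma}{16\sqrt\epsilon}.\tag{8}$$

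**The Bellman-error event.** The optimal value function of a completion is determined by $(Q_x^\star)_{x\in\mathcal U}\in[0,H]^{|\mathcal U|}$. By backward induction, this map is 1-Lipschitz in the sup norm. The value function itself also lies in $[0,H]^{HS}$. With $\zeta=\gamma/(64H)$, these value functions therefore have a $\zeta$-net of size at most $\lceil H/\zeta\rceil^{\bar u}\le e^{\bar u\iota}$.

For a value function $V$ and a supported row $x$ at stage $h$, write

$$\xi_x(V)=\widehat r_x-r_x+(\widehat P_x-P_x)V_{h+1},\qquad\sigma_x^2(V)=\operatorname{Var}_x\big(R+V_{h+1}(S')\big).$$

Set $\xi_x=0$ on $\mathcal U$. For a fixed net point, let $Y_x\ge0$ be the smallest number with

$$|\xi_x|\le\sigma_x\sqrt{2Y_x/N}+HY_x/N.$$

The $Y_x$ are independent. Bernstein's inequality gives $\Pr(Y_x>y)\le2e^{-y}$, so $\mathbb Ee^{Y_x/2}\le3$.

Let $Y_h$ be the maximum of $Y_x$ over stage $h$. Then $\mathbb E\exp(\frac12\sum_hY_h)\le(3SA)^H$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ every net point satisfies

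$$\sum_hY_h\le\Lambda:=2(H+\bar u+1)\iota.\tag{9}$$

We work on these three events from now on.

**Comparing the two models.** Fix any laws for the unsupported rows, and use them to complete both $M$ and $\widehat M$. Let $V$, $g$, $\sigma$ and $\Delta$ denote the optimal value function, gaps, standard deviations and regret in the completion of $M$. Hats on expectations, values and regrets refer to the completion of $\widehat M$. Fix $\pi\in\Pi_d$.

For $x=(h,s,a)$, we have

$$\sigma_x^2\le2H+P_xV_{h+1}^2-V_h(s)^2+2Hg_x.$$

From any state-time pair, the expected sum of remaining gaps is at most $H$. Telescoping shows that the expected sum of remaining variances is at most $4H^2$. Lemma C.3 then gives $\widehat{\mathbb E}^\pi\sum_h\sigma_{x_h}^2\le8H^2$.

Replacing $V$ by a nearest net point changes $\xi_x$ by at most $2\zeta$ and $\sigma_x$ by at most $\zeta$. Using (9), $N\ge2\Lambda$, and Cauchy–Schwarz,

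$$\widehat{\mathbb E}^\pi\sum_h|\xi_{x_h}|\le4H\sqrt{\Lambda/N}+H\Lambda/N+3H\zeta\le\gamma/16.\tag{10}$$

Let $G=\sum_hg_{x_h}$. Since $\widehat r_x=V_h(s)-\widehat P_xV_{h+1}-g_x+\xi_x$, telescoping yields

$$\widehat V_1^\pi=V_1^\star-\widehat{\mathbb E}^\pi G+\widehat{\mathbb E}^\pi\sum_h\xi_{x_h}.$$

We always have $G\ge0$, and a policy that is greedy at every state has $G\equiv0$. Thus (10) implies $|\widehat V_1^\star-V_1^\star|\le\gamma/16$, and hence

$$\big|\widehat\Delta(\pi)-\widehat{\mathbb E}^\pi G\big|\le\gamma/8.\tag{11}$$

Now apply Lemma C.3 to the gaps. By (8),

$$\Big|\sqrt{\widehat{\mathbb E}^\pi G}-\sqrt{\Delta(\pi)}\Big|\le\frac\gamma{16\sqrt\epsilon}.$$

If either $\widehat{\mathbb E}^\pi G$ or $\Delta(\pi)$ is at most $\epsilon$, they consequently differ by at most $\gamma/4$. Combining this with (11), for every policy and every completion,

$$\Delta(\pi)\le\epsilon-\gamma\ \Longrightarrow\ \widehat\Delta(\pi)\le\epsilon-\gamma/2\ \Longrightarrow\ \Delta(\pi)\le\epsilon.$$

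The first implication shows that the learner returns a policy on attainable instances. The second shows that any returned policy satisfies $\operatorname{Reg}_M(\widehat\pi)\le\epsilon$. The query count is $HS\lceil2N/p\rceil$. ∎

### B.6 Proof of Corollary 6.6

Use the instances of case (a) with parameters $(\epsilon+\gamma,2\gamma)$. Typical instances are attainable for $(\epsilon,\gamma)$.

Modify each test completion so that the initial unsupported row moves to $\mathsf b$ with probability $\kappa=\gamma/(2\epsilon)$ and otherwise behaves as before. This multiplies every regret by $1-\kappa$. An $\epsilon$-optimal policy in the modified completion is therefore $(\epsilon+\gamma)$-optimal in the original.

With probability at least $\kappa^{n_0}\ge10\delta$, every offline trajectory is at $\mathsf b$ at stage 2. Conditional on this event, the learner fails with probability at most $1/10$. The conditional law of the offline data is the same for all instances and all modified test completions.

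Simulating that law gives a learner with no offline data and at most $B$ queries. It succeeds with probability at least $9/10$ in each original test completion of each typical instance. This is the only property of the learner used in Section B.2. ∎

## C Technical Lemmas

**Lemma C.1 (Matching moments).** *There is a universal $c_1>0$ such that, for each $K\ge2$, there are finitely supported variables $X_0,X_1$ in $\{0\}\cup[1,K^2]$ with mean 1 and the same first $K$ moments. They satisfy $\Pr(X_i=1)\ge3/4$ and*

$$\Pr(X_1=0)-\Pr(X_0=0)=c_1.$$

*Proof.* Take the nodes $\mathcal T=\{1,4,\dots,K^2\}\cup\{2,3\}$, and put

$$\ell_n=\prod_{n'\in\mathcal T\setminus\{n\}}\frac{n'}{n'-n}.$$

By Lagrange interpolation, the signed measure $\mu=\delta_0-\sum_n\ell_n\delta_n$ annihilates polynomials of degree at most $K+1$. The identity

$$\prod_{j\le K,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2$$

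gives $|\ell_{i^2}|\le12/|(i^2-2)(i^2-3)|$. Also $|\ell_2|,|\ell_3|\le3\prod_{j\ge2}(1-3/j^2)^{-1}$. Hence $\sum_nn|\ell_n|\le C_1$ for a universal $C_1$.

The positive and negative parts $\mu_\pm$ have a common mass $m_0$ and a common first moment $m_1\le C_1$. Since $\mu_-$ is supported on $[1,\infty)$, we have $m_0\le m_1$. Put $c_1=1/(4C_1)$, and give $X_1$ and $X_0$, respectively, the laws

$$c_1\mu_\pm+c_1(m_1-m_0)\delta_0+(1-c_1m_1)\delta_1.$$

These have all the stated properties. ∎

**Lemma C.2 (Indistinguishable priors).** *For $d$ and $\omega$ as in Lemma A.1, there are $t$ as in that lemma, two priors, and an integer $m$ with $m+1\ge cd/(K^3\omega^2)$, such that:*

- *a draw of either type violates its conditions in part 1 of Lemma A.1 with probability at most $2^{-K}$;*
- *the laws of the first $m$ samples under the two priors are within total variation $(d+2)2^{-K}$.*

*Proof.* Put $\chi_i=\Pr(X_i=0)$, and define $\alpha\le1/2$ and $t$ by

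$$\omega=0.96c_1\alpha,\qquad t=\alpha(\chi_1-0.02c_1).$$

Then $t-\omega=\alpha(\chi_0+0.02c_1)$ and $t+\omega/24=\alpha(\chi_1+0.02c_1)$. Since $\chi_1\le1/4$, we have $\omega\le t\le\min\{C\omega,1/8\}$.

For type $i$, draw independent copies $X^{(1)},\dots,X^{(d)}$ of $X_i$. Set

$$w_j=1+\alpha(X^{(j)}-1),\qquad\nu(j)=w_j\Big/\sum_{j'}w_{j'}.$$

By Hoeffding's inequality and $d\ge CK^5$, the following hold except with probability $2^{-K}$:

- the sample mean is within $c_1/100$ of 1;
- the fraction $f$ of zeros is within $c_1/100$ of $\chi_i$;
- at least half the values equal 1.

On this event, $\sum_j|\nu(j)-w_j/d|\le\alpha c_1/100$. For every $\Sigma\subseteq[d]$,

$$U(\Sigma)-\sum_{j\in\Sigma}\frac{w_j}d=\frac\alpha d\sum_{j\in\Sigma}(1-X^{(j)})\le\alpha f.$$

Equality holds for a set of size $d/2$ containing all the zeros and otherwise only ones. This proves the first claim.

For the second, let $\lambda=1/(4e\alpha^2K^3)$ and draw $\operatorname{Poi}(\lambda\sum_jw_j)$ samples from $\nu$. The coordinate counts are independent, each with law $\mathbb E\operatorname{Poi}(\lambda w)$. Given the counts, the order of the samples is uniform.

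The likelihood ratios of $\operatorname{Poi}(\lambda(1+a))$ and $\operatorname{Poi}(\lambda(1+a'))$ with respect to $\operatorname{Poi}(\lambda)$ have inner product $e^{\lambda aa'}$. The squared $L^2$ distance between the two mixture likelihood ratios for one coordinate is therefore

$$\sum_{r\ge0}\frac{(\lambda\alpha^2)^r}{r!}\big(\mathbb E(X_0-1)^r-\mathbb E(X_1-1)^r\big)^2\le4\sum_{r>K}\frac{(K/(4e))^r}{r!}\le\frac43\,4^{-K}.$$

The two Poissonized experiments are thus within total variation $d2^{-K}$.

Finally, $\sum_jw_j\ge d/2$. Each experiment therefore contains at least $m=\lfloor\lambda d/4\rfloor$ samples, except with probability $e^{-\lambda d/16}\le2^{-K}$. Keeping the first $m$ proves the second claim. ∎

**Proof of Lemma A.1.** Part 1 follows from Lemma C.2 and $HS\,2^{-K}\le0.01$.

For part 2, draw for each hidden row a distribution of each type, together with an infinite sample from it. Couple the two draws so that their first $m$ samples agree except with probability $(d+2)2^{-K}$. Do this independently across rows. The run with types $y$ uses the sample of type $y_x$ at row $x$, so it has the correct law. All prefixes agree with probability at least $0.99$.

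Generate each query's action and emission decision from a fresh uniform variable, arranged so that a hidden row emits only if that variable is at most $p\bar\theta$. By Markov's inequality, with probability at least $0.99$ at most $100p\bar\theta B$ of the first $B$ variables are this small. This event does not depend on $y$.

The seed consists of these draws and all remaining randomness. On both events, the run can be simulated while reading $y_x$ only when row $x$ emits for the $(m+1)$st time. This is a decision tree of depth at most $100p\bar\theta B/(m+1)$. ∎

**Lemma C.3 (Comparison of nonnegative costs).** *Assume (7), with $\eta=HS\iota/N\le1/18$, and complete $M$ and $\widehat M$ in the same way. Fix $\pi\in\Pi_d$ and row costs $c_x\ge0$, and put $G=\sum_hc_{x_h}$. Suppose the expected remaining cost from every state-time pair is at most $b$ in the completion of $M$. Then it is at most $2b$ in the completion of $\widehat M$, and*

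$$\Big|\sqrt{\mathbb E^\pi G}-\sqrt{\widehat{\mathbb E}^\pi G}\Big|\le2\sqrt{\eta b}.$$

*Proof.* Start both processes from the same state-time pair, or from $\rho$. By (7), the Hellinger affinity of their state-action trajectories is at least

$$\big(1-S\iota/(2N)\big)^H\ge1-\eta/2.$$

Cauchy–Schwarz gives

$$|\mathbb EG-\widehat{\mathbb E}G|\le\sqrt\eta\Big(\sqrt{\mathbb EG^2}+\sqrt{\widehat{\mathbb E}G^2}\Big).$$

Let $\widehat b$ be the largest expected remaining cost in the empirical model. Since $G^2\le2\sum_hc_{x_h}\sum_{h'\ge h}c_{x_{h'}}$, the Markov property gives

$$\mathbb EG^2\le2b\,\mathbb EG,\qquad\widehat{\mathbb E}G^2\le2\widehat b\,\widehat{\mathbb E}G.$$

Maximizing over starting pairs yields $\widehat b\le b+\sqrt{2\eta}\,(b+\widehat b)$, so $\widehat b\le2b$. Substituting back,

$$|\mathbb EG-\widehat{\mathbb E}G|\le2\sqrt{\eta b}\Big(\sqrt{\mathbb EG}+\sqrt{\widehat{\mathbb E}G}\Big),$$

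which is the claim. ∎
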